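# A Short Proof of Conditional Coverage for Conformal Interquantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the large-sample guarantees for Conformal Interquantile Regression (CIR), a method of Guo, Luo, and Zhou. The calibrated number of interquantile intervals is a rounded Beta variable, up to the error of the fitted quantiles. Convergence of this number and asymptotic conditional coverage then follow from Markov's inequality. The coverage statement is proved in full, under weaker assumptions. The convergence statement is false as printed, even for exact quantiles. For exact quantiles we prove it in every case where it holds, and for consistent quantiles we also prove a corrected form with no exceptions.

## 1 Introduction

Conformal prediction guarantees coverage on average over the features. Coverage at a given feature value requires more, and is usually proved in the limit for a consistent base model (Lei et al. 2018; Sesia and Romano 2021).

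Guo, Luo, and Zhou (2026), hereafter GLZ, state such a result for CIR. Their method cuts the response axis into $T$ interquantile intervals and uses $n$ calibration samples to choose the number $\hat k$ of intervals to merge. Their main theorem (Theorem 4.2) assumes i.i.d. data, consistency and unimodality, and asserts that

$$\mathbb P\big[\,|\hat k-\lceil T(1-\alpha)\rceil|>\epsilon_n\big]\le\eta_n, \tag{A}$$

$$\mathbb P\Big[\mathbb P[Y\in C_{\hat k}(X)\mid X]\ge 1-\alpha-\gamma_n\Big]\ge 1-\zeta_n, \tag{B}$$

for some $\epsilon_n,\eta_n,\gamma_n,\zeta_n\to0$.

However, their argument has many stages. It isolates exceptional features by a union bound, partitions the calibration sample three times, truncates the scores, and applies Hoeffding's inequality three times. The upper and lower bounds on $\hat k$ are derived separately.

We replace these stages with one two-sided inequality between $\hat k/T$ and a uniform order statistic. It proves (B) for every sequence $T=T_n$, and it shows when (A) can be true. With exact quantiles, $T=100$ and $\alpha=0.1$, statement (A) says that $\hat k=90$ with probability tending to one. In fact $\hat k=91$ with probability tending to $1/2$, so (A) cannot be proved without qualification. We prove it as printed when $1-\alpha$ is not too close to a multiple of $1/T$, under a condition that is also necessary for exact quantiles. Whenever $T\to\infty$, which is the regime of GLZ's proof, we prove it with the deviation divided by $T$.

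Section 2 reviews earlier work. Section 3 sets up CIR and introduces the order statistic, and Section 4 completes the proof. Section 5 shows that the qualifications are needed, and Section 6 concludes.

## 2 Related Work

The only earlier argument we know for (A) and (B) is that of GLZ, which follows the analysis of conformal histogram regression by Sesia and Romano (2021). Both methods calibrate nested sets in the sense of Gupta, Kuchibhotla, and Ramdas (2022).

The closest short arguments concern scores that are nearly independent of the features, an idea used by Chernozhukov, Wüthrich, and Zhu (2021). Laplante (2026, Lemma 1 and Theorem 2) and Zou, Zhu, and Nan (2026) bound the conditional coverage gap by a local estimation error plus its average. The same two terms appear below. Combined with marginal validity and our estimates (5) and (7), Laplante's Lemma 1 would give (B) with coverage averaged over the calibration sample, but it says nothing about $\hat k$. Laplante's result for a realized calibration sample (Lemma 3) excludes ties, and the general bounds of Min, Peng, and Zou (2026) assume that the score has a density. CIR scores are integers.

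Our tools are classical. The Beta law of coverage goes back to Wilks (1941); for its use in conformal prediction see Vovk (2012), Hulsman (2022), and Ramos, Graziadei, and Cabezas (2026). We handle ties by the distributional transform (see Rüschendorf 2009). Inequality (7) is a discrete form of a comparison between uniform and $L^2$ discrepancy due to Niederreiter and to Proinov (1985). Our contribution is to combine these into a single proof of both conclusions and to identify the limits of (A).

## 3 Proposed Approach

### 3.1 Problem Setup

Let the training data $\mathcal D_{\rm train}$, the calibration samples $(X_i,Y_i)_{i\le n}$ and the test sample $(X,Y)$ be i.i.d. draws. Write $F(\cdot\mid x)$ for the conditional distribution function of $Y$. Put $\tau=1-\alpha\in(0,1)$ and $k^*=\lceil T\tau\rceil$, where $T$ may depend on $n$.

Training produces quantile estimates $\hat q_0(x)\le\dots\le\hat q_T(x)$, with infinite endpoints allowed. We call the interquantile intervals $I_t(x)=(\hat q_{t-1}(x),\hat q_t(x)]$ *bins*. For $1\le k\le T$, CIR forms a run of $k$ consecutive bins,

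$$C_k(x)=(\hat q_{l}(x),\hat q_{l+k}(x)],\qquad l=l_k(x).$$

We add $C_0=\emptyset$ and $C_{T+1}=\mathbb R$, so that a response outside all bins also receives a score. The only further property we use is nesting:

$$C_0(x)\subseteq C_1(x)\subseteq\dots\subseteq C_{T+1}(x). \tag{1}$$

GLZ describe the runs in two ways, and (1) is available in both. Their *greedy* implementation starts at a narrowest bin and repeatedly adds the narrower neighbor, so (1) is automatic. Their Algorithm 1 takes $C_k(x)$ to be the *shortest* run of $k$ bins, and their proof then assumes (1) explicitly.

The scores are $k_i=\min\{k:Y_i\in C_k(X_i)\}$. The threshold $\hat k$ is the $r$-th smallest score, where $r=\lceil\tau(n+1)\rceil$. We take $n$ large enough that $r\le n$.

Let $\pi_k(x)$ be the mass of $C_k(x)$ under $F(\cdot\mid x)$. Thus $\pi_{\hat k}(X)$ is the coverage of CIR given $X$ and the training and calibration data. We measure the error of the model by

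$$d_t(x)=F(\hat q_t(x)\mid x)-\frac tT,\qquad \Delta(x)=\max_{0\le t\le T}|d_t(x)|,\qquad \sigma_n^2=\frac1T\sum_{t=0}^T\mathbb E\big[d_t(X)^2\big].$$

### 3.2 The Threshold as a Uniform Order Statistic

Condition on $\mathcal D_{\rm train}$. The scores are then i.i.d.; let $G$ be their distribution function. Given the scores, draw each $U_i$ independently and uniformly from $(G(k_i-1),G(k_i)]$. These variables serve only in the analysis.

The intervals $(G(k-1),G(k)]$ partition $(0,1]$, and each is selected with probability equal to its length. Hence the $U_i$ are i.i.d. uniform. The intervals are ordered as the scores are, so the $r$-th smallest $U_i$, which we call $B$, satisfies

$$G(\hat k-1)<B\le G(\hat k). \tag{2}$$

As a uniform order statistic, $B$ has the $\mathrm{Beta}(r,n+1-r)$ law, with mean $\mu=r/(n+1)$ and variance $\mu(1-\mu)/(n+2)$. Since $|\mu-\tau|\le1/(n+1)$,

$$\mathbb E\big[(B-\tau)^2\big]\le\frac1{4(n+2)}+\frac1{(n+1)^2}\le\frac1n. \tag{3}$$

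## 4 Theoretical Results

We first show that one random variable controls both the threshold and the coverage. Put $a_n=n^{-1/2}+6\sigma_n^{2/3}$.

**Theorem 4.1** (Finite-sample). *If the samples are i.i.d. and (1) holds, there is a random variable $W\ge0$ with $\mathbb E[W]\le a_n$ such that, almost surely,*

$$\lceil T(\tau-W)\rceil\le\hat k\le\lceil T(\tau+W)\rceil\qquad\text{and}\qquad\pi_{\hat k}(X)\ge\tau-W. \tag{4}$$

*Proof.* For $1\le k\le T$ we have $\pi_k=k/T+d_{l+k}-d_l$, and $\pi_0=0$. Therefore

$$|\pi_k(x)-k/T|\le2\Delta(x),\qquad 0\le k\le T. \tag{5}$$

By (1), $G(k)=\mathbb E[\pi_k(X)\mid\mathcal D_{\rm train}]$. Averaging (5) gives $|G(k)-k/T|\le\delta$, where $\delta=2\,\mathbb E[\Delta(X)\mid\mathcal D_{\rm train}]$. Substituting in (2),

$$\frac{\hat k-1}T-\delta<B\le\frac{\hat k}T+\delta. \tag{6}$$

By (5) and (6), $\pi_{\hat k}(X)\ge B-\delta-2\Delta(X)$. If $\hat k=T+1$, this bound and the right half of (6) hold simply because $B\le1$. Since $\hat k$ is an integer, (4) follows with

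$$W=|B-\tau|+\delta+2\Delta(X).$$

By (3), $\mathbb E[W]\le n^{-1/2}+4\,\mathbb E[\Delta(X)]$.

To bound the last term, fix $x$ and choose $t$ with $|d_t|=\Delta$. If $d_t=\Delta$, monotonicity gives $d_{t+j}\ge\Delta-j/T$ for integers $0\le j\le T\Delta$. These indices exist because $t/T+\Delta=F(\hat q_t\mid x)\le1$. If $d_t=-\Delta$, the same bound holds for $-d_{t-j}$, and the indices exist because $t/T-\Delta\ge0$. In either case,

$$\frac1T\sum_{s=0}^Td_s^2\ \ge\ \frac1T\sum_{0\le j\le T\Delta}\Big(\Delta-\frac jT\Big)^2\ \ge\ \int_0^\Delta(\Delta-u)^2\,du=\frac{\Delta^3}3. \tag{7}$$

Jensen's inequality now gives $4\,\mathbb E[\Delta(X)]\le4(3\sigma_n^2)^{1/3}\le6\sigma_n^{2/3}$. ∎

The limit theorem uses three assumptions.

1. (i.i.d.) All samples are independent draws from one distribution.
2. (Consistency) $\sigma_n\to0$.
3. (Nesting) Property (1) holds.

Let $g_n=\min_{0\le k\le T}|\tau-k/T|$ be the distance from the target level to the grid.

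**Theorem 4.2** (Infinite-sample). *Under Assumptions 1–3, $a_n\to0$ and the following hold for every sequence $T=T_n$.*

*(i) Statement (B) holds with $\gamma_n=\zeta_n=\sqrt{a_n}$. This remains true if the inner probability is also conditioned on the training and calibration data.*

*(ii) If $g_n>0$, then $\mathbb P[\hat k\ne k^*]\le a_n/g_n$. Hence (A) holds with $\epsilon_n=0$ whenever $g_n/a_n\to\infty$, in particular for every fixed $T$ with $T\tau\notin\mathbb Z$.*

*(iii) In all cases, $\mathbb P\big[|\hat k-k^*|>\lceil T\sqrt{a_n}\,\rceil\big]\le\sqrt{a_n}$. For bounded $T$, the deviation is therefore at most one with probability tending to one. For $T\to\infty$, (A) holds for $|\hat k-k^*|/T$, with $\epsilon_n=\sqrt{a_n}+1/T$ and $\eta_n=\sqrt{a_n}$.*

*Proof.* By Markov's inequality, each of $W$ and $\mathbb E[W\mid X]$ exceeds $\sqrt{a_n}$ with probability at most $\sqrt{a_n}$. By (4), coverage is at least $\tau-W$ given $X$ and the data, and at least $\tau-\mathbb E[W\mid X]$ given $X$ alone. This proves (i). Also by (4), $|\hat k-k^*|\le\lceil TW\rceil$, which proves (iii). If $W<g_n$, both ceilings in (4) equal $k^*$. Since $\mathbb P[W\ge g_n]\le a_n/g_n$, this proves (ii). ∎

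**Remark (the hypotheses of GLZ imply ours).** Their main text asks that each bin have conditional probability $1/T$, which means $\sigma_n=0$. For fixed $T$, convergence of these probabilities to $1/T$ in probability already gives $\sigma_n\to0$.

Their appendix takes $T=1/\rho_n$ with $\rho_n\to0$ and assumes

$$\mathbb P\big[\mathbb E[d_t(X)^2\mid\mathcal D_{\rm train}]\le\rho_n^2\big]\ge1-\rho_n^2,\qquad1\le t\le T. \tag{8}$$

Since $|d_t|\le1$, this gives $\mathbb E[d_t(X)^2]\le2\rho_n^2$ for $t\ge1$. Since $0\le d_0\le d_1+1/T$, it gives $\mathbb E[d_0(X)^2]\le6\rho_n^2$. Hence $\sigma_n^2\le8\rho_n^2$.

Finally, GLZ invoke unimodality to justify assuming (1). For exact quantiles, Lemma A.1 verifies this implication. The greedy implementation needs no unimodality at all.

## 5 Examples

This section is not needed for the proofs above. We use the central limit theorem for sample quantiles, which states that $\sqrt n(B-\tau)$ converges in law to $\mathcal N(0,\tau(1-\tau))$ (van der Vaart 1998, Chapter 21). Because $\hat k$ and $k^*$ are integers, (A) is equivalent to $\mathbb P[\hat k=k^*]\to1$.

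### 5.1 Exact Quantiles

**Proposition 5.1.** *Suppose Assumptions 1 and 3 hold and $\sigma_n=0$. Then $\hat k=\lceil TB\rceil$, and (A) holds if and only if $\sqrt n\,g_n\to\infty$.*

*Proof.* The identity is (6) with $\delta=0$, and sufficiency is Theorem 4.2(ii). Conversely, suppose $g_n\le M/\sqrt n$ along a subsequence. The event $\hat k=k^*$ requires $B\in((k^*-1)/T,k^*/T]$. This interval contains $\tau$ and has an endpoint at distance $g_n$ from it. Along the subsequence,

$$\mathbb P[\hat k\ne k^*]\ge\min\big\{\mathbb P[B>\tau+M/\sqrt n],\ \mathbb P[B<\tau-M/\sqrt n]\big\},$$

and the right side has a positive limit. ∎

For $T=100$ and $\alpha=0.1$, the identity shows that $\hat k$ takes each of the values $90$ and $91$ with limiting probability $1/2$. Marginal coverage tends to $0.905$, which agrees with the CIR entries for the two larger samples in Table 1 of GLZ.

### 5.2 Estimated Quantiles

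**Statement (A) can fail when $T=1/\rho_n$, for every level and rate.** Let $Y$ be exponential and independent of $X$. Put $\hat q_0=0$, and for $t\ge1$ let $\hat q_t$ be the true $(t-1)/T$-quantile. Then $|d_t|\le1/T$, so (8) holds. The bin lengths increase, so $C_k=(0,\hat q_k]$ under both descriptions of CIR. Thus $G(k)=(k-1)/T$ for $1\le k\le T+1$, and (2) gives $\hat k=\lceil TB\rceil+1$. This exceeds $k^*$ whenever $B\ge\tau$, an event of limiting probability $1/2$.

**Nesting cannot be dropped for shortest runs.** Let $Y$ be uniform on $(0,1)$, hence weakly unimodal, and independent of $X$. Take $T=4$ and $\tau=0.7$. Cut $(0,1]$ into bins of lengths

$$\tfrac14-\theta_n,\quad\tfrac14-\theta_n,\quad\tfrac14+4\theta_n,\quad\tfrac14-2\theta_n,\qquad\theta_n\downarrow0.$$

The model is consistent, and the shortest runs are $C_1=I_4$ and $C_2=I_1\cup I_2$. Hence $G(1)\to1/4$ and $G(2)\to3/4$. Inequality (2) does not use nesting, and it gives $\mathbb P[\hat k=2]\to1$. The coverage of $C_{\hat k}$ then tends to $1/2<\tau$, so (B) fails.

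## 6 Conclusion

Inequality (6) places $\hat k/T$ next to a Beta variable, with one error from rounding and one from estimation. A first-moment bound then gives both convergence of the threshold and conditional coverage, with no relation required between $T$, $n$ and the accuracy of the model. The same inequality shows why exact recovery of $\lceil T(1-\alpha)\rceil$ needs the target level to be separated from the grid.

## Appendix A: Additional Theoretical Results

**Lemma A.1** (Unimodality). *Fix $x$. Suppose the conditional density $f$ is nondecreasing and then nonincreasing, and every bin has mass $1/T$. Then each greedy run is a shortest run. Hence the shortest runs satisfy (1), with any ties resolved in favor of the greedy run.*

*Proof.* Let $w_t\in(0,\infty]$ be the length of $I_t$, and let $a<b<c$. For $t\in\{a,c\}$ choose $y_t\in I_t$ with $f(y_t)\ge1/(Tw_t)$, and choose $y_b\in I_b$ with $f(y_b)\le1/(Tw_b)$. Unimodality gives $f(y_b)\ge\min\{f(y_a),f(y_c)\}$, so $w_b\le\max\{w_a,w_c\}$.

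The lengths are therefore nondecreasing as one moves away from a narrowest bin in either direction. The greedy rule merges these two sorted lists, so its first $k$ bins are $k$ narrowest bins overall. ∎

**Exponential tails.** The main theorem of GLZ asks only for vanishing sequences, but their proof displays explicit ones. The same $W$ gives sequences of that form. Assume (8) with $T=1/\rho_n$.

Since $n\tau\le r<n\tau+2$, Hoeffding's inequality for the number of $U_i$ below a fixed point gives $\mathbb P[|B-\tau|>2/n+v]\le2e^{-2nv^2}$ for $v>0$. By (7) and the inequalities of Jensen and Minkowski,

$$\mathbb E\big[(\delta+2\Delta(X))^3\big]\le64\,\mathbb E[\Delta(X)^3]\le192\,\sigma_n^2\le12^3\rho_n^2.$$

Markov's inequality then gives, for every $c>0$,

$$\mathbb P\Big[W>\frac2n+c\sqrt{\frac{\log n}n}+12\rho_n^{1/2}\Big]\le2n^{-2c^2}+\rho_n^{1/2}.$$

Through (4), this bounds the coverage $\pi_{\hat k}(X)$ with the same orders in $n$ as GLZ, and with $\rho_n^{1/2}$ in place of their $\rho_n^{1/3}$.
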